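# Estimating Unobserved Bidder Heterogeneity When Bidder Sets Never Repeat

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-price auctions in which every bidder has her own unknown distribution of private values and the set of participants changes from one auction to the next. We show that, up to constants, the minimax risk of estimating these distributions depends on the participation pattern only through the number of auctions each bidder enters. The rate available when one set of bidders meets repeatedly is therefore attainable even if no two bidders meet twice. It is attained by a one-pass algorithm that solves one equilibrium per observed auction and needs no consistent starting value. We also determine how much a latent group structure improves the rate, and give uniformly valid comparisons between bidders who may never have met.

## 1. Introduction

What a firm bids in a first-price auction depends on whom it bids against. With asymmetric bidders, the nonparametric method of Guerre, Perrigne and Vuong (2000, hereafter GPV) therefore conditions on the set of participants. It estimates the bid distributions for that set and inverts the first-order conditions.

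Krasnokutskaya, Song and Tang (2019, hereafter KST) document that in their procurement data most sets of participants occur only once or twice. They call this *the problem of the sparsely common set of agents*. They argue that this problem, together with the cost of solving for equilibria inside an optimization routine, makes firm-specific distributions infeasible in most applications. Their remedy is to assume finitely many types and classify firms by pairwise tests. Their theory requires separated types and many observations on every pair, and they leave uniformly valid inference open.

In this paper, we show that in the standard independent private values model, sparse commonality does not affect the rate of estimation. Suppose that bidder $i$ enters $T_i$ auctions and that her value density has $R$ derivatives. For every participation pattern, the minimax value of the total squared error in the value quantile functions, with bidder $i$ weighted by $T_i$, is of order
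$$\sum_i T_i^{1/(2R+3)}.$$
When every bidder enters $T$ auctions, the value densities are estimated at the GPV rate $T^{-R/(2R+3)}$. There is no restriction on the number of bidders, on who meets whom, or on how participation is related to the bidders' distributions. The distributions need not be grouped or ordered.

The difficulty is that each auction may supply a single draw from its own equilibrium. One can solve every auction at a trial profile of distributions and pool a bidder's first-order conditions across her auctions. But the pooled conditions are affected by the errors in all of her rivals' distributions, and it is not clear that they lead toward the truth. We add a second residual, which records whether the bidder lost, net of her predicted probability of losing. An exact identity shows that the combined moments, summed over the participants of any one auction, point toward the true profile from *every* trial profile. This inequality can be added across arbitrary bidder sets, so stochastic approximation converges globally.

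Two further results address the questions that motivate KST. First, if there are at most $K$ distinct distributions among $n$ bidders who each enter $T$ auctions, the minimax squared error per bidder is of order
$$\min\Big\{T^{-\alpha},\ \frac{\log K}{T}+\Big(\frac K{nT}\Big)^{\alpha}\Big\},\qquad \alpha=\frac{2R+2}{2R+3}.$$
No separation between groups is needed. Second, under random participation, we obtain root-$T$ confidence intervals for each bidder's trimmed mean value. They are valid uniformly over all profiles, including every local perturbation of a group structure.

**Related Literature.** Campo, Perrigne and Vuong (2003) and Flambard and Perrigne (2006) extend GPV to a small number of observed bidder types. Lamy (2012), Pinkse and Schurter (2019) and Cherapanamjeri, Daskalakis, Ilyas and Zampetakis (2022) allow bidder-specific distributions. All of these methods use many repetitions of the same configuration of bidders. Bierens and Song (2012) match simulated equilibrium bids to data over a sieve in the symmetric model. Bonhomme, Jochmans and Weidner (2024) treat overlapping individual effects in networks, with finitely many parameters per individual. We know of no earlier nonparametric rate for asymmetric first-price auctions whose bidder configurations do not repeat.

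Several of our tools are borrowed. We use the equilibrium theory of Lebrun (1999, 2006). Pairing the difference of two equilibria with the difference of their equations is a familiar monotonicity argument, used for example by Lasry and Lions (2007). The win-loss residual is reminiscent of the ratings of Elo (1978). Our analysis of step sizes follows Hazan, Agarwal and Kale (2007), and Zhang and Simon (2022) study stochastic approximation on a growing sieve. Section 4.3 uses the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007), and Section 4.4 uses an online one-step correction as in Luedtke and van der Laan (2016). The new ingredient is a globally monotone moment condition that can be evaluated without bias from a single auction.

**Roadmap.** Section 2 describes the model. Section 3 gives the identity and the moment conditions. Section 4 presents the estimator and the main results. Section 5 concludes, and Section 6 contains the proofs.

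## 2. The Model

### 2.1. First-Price Auctions with Asymmetric Bidders

There are $L$ auctions and a set $N$ of $n$ bidders. Auction $\ell$ has participants $S_\ell\subset N$. We take $|S_\ell|=m\ge2$, and allow different sizes in Section 4.2. Procurement auctions are covered by reflecting values and bids.

Fix an integer $R\ge1$ and $\kappa>1$. Let $\mathcal Q$ be the set of $Q\in C^{R+1}[0,1]$ with
$$Q(0)=0,\quad Q(1)=1,\quad 1/\kappa\le Q'\le\kappa,\quad |Q^{(r)}|\le\kappa\ \ (2\le r\le R+1).$$

**Assumption 2.1.** (i) Values are independent across bidders and auctions. Those of bidder $i$ have quantile function $Q_i^0\in\mathcal Q$ and density $f_i^0$.

(ii) The sets $S_\ell$ are nonrandom, or are independent of the values.

(iii) Bidders are risk neutral, know $S_\ell$ and the distributions, and play a Bayesian Nash equilibrium. There is no binding reserve price.

Trial distributions belong to a larger convex class. Let $\mathcal A$ be the set of $Q\in C^1[0,1]$ with $Q(0)=0$, $Q(1)=1$, $1/\bar\kappa\le Q'\le\bar\kappa$, and $Q'$ Lipschitz with constant $\bar\kappa$. Let $\mathcal P_J$ be the space of piecewise polynomials of degree at most $2R+1$ on $J$ equal cells. For $Q\in\mathcal Q$, let $I_JQ\in\mathcal P_J$ be the Hermite interpolant matching $Q,\dots,Q^{(R)}$ at the knots. Taylor's theorem and rescaling of a cell give
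$$\|(I_JQ-Q)^{(r)}\|_\infty\le CJ^{r-R-1},\qquad r=0,1,2.\tag{2.1}$$
We fix $\bar\kappa\ge2\kappa$ and $J_0$ so that $I_JQ\in\mathcal A$ for all $Q\in\mathcal Q$ and $J\ge J_0$.

We use the following result of Lebrun (1999). Suppose that the bidders in $S$ have continuous positive value densities on $[0,1]$. Then an equilibrium exists. It has a common highest bid $\bar b$ and strictly increasing inverse bid functions $\varphi_i\in C^1(0,\bar b]$, with $\varphi_i(0+)=0$, $\varphi_i(b)>b$ and $\varphi_i(\bar b)=1$. Let $G_i$ be the CDF of $i$'s bid and $g_i$ its density. Let $W_i=\prod_{j\in S\setminus\{i\}}G_j$ be the CDF of the highest rival bid. Then
$$\varphi_i=Q_i\circ G_i,\qquad a_i(b):=\frac1{\varphi_i(b)-b}=\frac{W_i'(b)}{W_i(b)}=\sum_{j\ne i}\frac{g_j(b)}{G_j(b)}.\tag{2.2}$$
The equilibrium is unique when the value CDFs are strictly log-concave near zero (Lebrun, 2006), which is the case on $\mathcal A$.

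Throughout, $c$ and $C$ are positive constants that depend only on $(m,R,\kappa)$ unless stated otherwise, and $\asymp$ denotes equality up to such constants. We write $\alpha=(2R+2)/(2R+3)$ and
$$\|\psi\|^2=\int_0^1\psi(t)^2\,t^{m-2}\,dt.$$
The weight matters only near the lower endpoint. In particular, this norm controls the $L^2$ norm on every inner interval.

### 2.2. Sparsely Common Sets of Bidders

We call $(S_1,\dots,S_L)$ the ***design***. We write $\ell\ni i$ when $i\in S_\ell$, and let $T_i\ge1$ be the number of such auctions. Two designs with $m=2$ illustrate the range of possibilities. In the first, the bidders form fixed pairs and each pair meets $T$ times. In the second, $T+1$ bidders play a round robin. In both, $T_i=T$. The method of GPV applies to the first. In the second there is one observation per equilibrium and one per pair, so neither conditioning on the bidder set nor testing within a pair is consistent.

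## 3. Identification from Pooled Moment Conditions

### 3.1. An Identity Linking Two Equilibria

Consider one auction, with $S=\{1,\dots,m\}$, and two profiles $Q,Q^0\in\mathcal A^S$. A superscript $0$ marks equilibrium objects under $Q^0$. Put $b^*=\min\{\bar b,\bar b^0\}$. On $(0,b^*]$ define
$$z_i=\frac{G_i^0}{G_i},\qquad \Psi=\sum_{i<j}(1-z_i)(1-z_j)\prod_{k<j,\ k\ne i}z_k.\tag{3.1}$$

**Lemma 3.1.** *On $(0,b^*]$,*
$$d\Psi=-\sum_{i\in S}(G_i-G_i^0)(\varphi_i-\varphi_i^0)\,\frac{a_i}{\prod_{j\in S}G_j}\,dW_i^0.\tag{3.2}$$

Two features make this identity useful. At $b^*$, all the numbers $1-z_i$ have the same sign, so $\Psi(b^*)\ge0$. Moreover, the measure multiplying $\varphi_i-\varphi_i^0$ involves the true equilibrium only through $(G_i-G_i^0)\,dW_i^0$. A bidder's own bid is independent of the highest rival bid, so one auction provides an unbiased estimate of this measure.

### 3.2. The Moment Conditions

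Let $B_i$ be $i$'s bid and $M_i=\max_{j\ne i}B_j$. Given constants $b_1,\lambda>0$, solve the auction at the trial profile $Q$ and set
$$\rho(b)=\min\{1,b/b_1\}^{m+1},\qquad \omega_i=\frac{\rho\,a_i}{\prod_{j\in S}G_j}.$$
For a bounded function $\psi$ on $[0,1]$, define $U_i[\psi]=0$ if $M_i>\bar b$, and otherwise
$$\begin{aligned}U_i[\psi]={}&\omega_i(M_i)\,\psi(G_i(M_i))\,\big(\varphi_i(M_i)-M_i\big)-\int_{M_i}^{\bar b}\omega_i(b)\,\psi(G_i(b))\,db\\&+\lambda\,\omega_i(M_i)\,\psi(G_i(M_i))\,\big(1\{B_i<M_i\}-G_i(M_i)\big).\end{aligned}\tag{3.3}$$
The first line is an integrated first-order condition, and the second is the win-loss residual. The functional $U_i$ is linear in $\psi$. It uses only the participants' identities, the winner's identity and the two highest bids.

**Theorem 3.1.** *There are $b_1,\lambda,\mu,C>0$, depending only on $(m,\bar\kappa)$, with the following property. Let $Q,Q^0\in\mathcal A^S$, and let the bids be generated under $Q^0$. Put $D_i=Q_i-Q_i^0$ and $\mathcal D^2=\sum_{i\in S}\|D_i\|^2$. Then*
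$$\sum_{i\in S}\mathbf E\,U_i[D_i]\ \ge\ \mu\,\mathcal D^2,\tag{3.4}$$
*and for every bounded $\psi$,*
$$|\mathbf E\,U_i[\psi]|\le C\|\psi\|_\infty\mathcal D,\qquad \mathbf E\,U_i[\psi]^2\le C\|\psi\|^2,\qquad |U_i[\psi]|\le C\|\psi\|_\infty.\tag{3.5}$$

We fix these constants and write $U_{i\ell}$ for the functional in auction $\ell$. Summing (3.4) over auctions shows that, in any design, $Q^0$ is the only profile in $\mathcal A^N$ satisfying
$$\sum_{\ell\ni i}\mathbf E\,U_{i\ell}[\psi]=0\quad\text{for all $i$ and $\psi$}.$$
Each of these moments pools all the auctions of one bidder, whoever her rivals were.

## 4. Optimal Estimation of the Value Distributions

### 4.1. The Solve-Update Algorithm

For $k\ge1$, let $J_k=J_0\,2^{\lfloor(1-\alpha)\log_2k\rfloor}$. Put $\gamma=\mu/4$ and $\Lambda_1=\gamma$. For $k\ge2$, let $\Lambda_k=\Lambda_{k-1}+\gamma$ if $J_k=J_{k-1}$, and $\Lambda_k=\Lambda_{k-1}/2+\gamma$ otherwise.

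**Definition 4.1.** The ***Solve-Update Algorithm*** starts each bidder at $Q_i^1(t)=t$ and processes $\ell=1,\dots,L$ in two steps.

***1. The Solve Step.*** Compute the equilibrium of auction $\ell$ at the participants' current quantile functions, and form the functionals $U_{i\ell}$.

***2. The Update Step.*** For each $i\in S_\ell$, if this is her $k$-th auction, replace $Q_i^k$ by
$$Q_i^{k+1}=\operatorname*{argmin}_{\psi\in\mathcal A\cap\mathcal P_{J_k}}\Big\{U_{i\ell}[\psi]+\frac{\Lambda_k}2\|\psi-Q_i^k\|^2\Big\}.$$

The estimator is $\hat Q_i=T_i^{-1}\sum_{k=1}^{T_i}Q_i^k$, and $\hat f_i$ is the corresponding density.

Each update is a finite-dimensional convex program. The algorithm solves $L$ equilibria in total. When no bidder set repeats, this is the number needed to evaluate a likelihood once.

### 4.2. The Minimax Rate

The following is our main result.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds. For every $n$, $L$ and design, the Solve-Update estimator satisfies*
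$$\sup_{Q^0\in\mathcal Q^N}\mathbf E\sum_{i\in N}T_i\,\|\hat Q_i-Q_i^0\|^2\le C\sum_{i\in N}T_i^{1-\alpha},\tag{4.1}$$
$$\sup_{Q^0\in\mathcal Q^N}\mathbf E\sum_{i\in N}T_i^{2\alpha-1}\|\hat f_i-f_i^0\|^2\le C\sum_{i\in N}T_i^{1-\alpha}.\tag{4.2}$$
*Conversely, for every design and every estimator, including those that use all bids, each left-hand side is at least $c\sum_iT_i^{1-\alpha}$.*

When $T_i=T$ for all $i$, the minimax mean squared error per bidder is of order $T^{-\alpha}$ for quantile functions and $T^{-2R/(2R+3)}$ for densities. The two designs of Section 2.2 are thus equally informative up to constants.

The theorem also holds when auction sizes vary between $2$ and $m$. Run the algorithm separately for each size, and report for bidder $i$ the estimate from the size at which she appears most often. That size accounts for at least $T_i/m$ of her auctions, and its norm dominates $\|\cdot\|$. The proof of the lower bound is unchanged.

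### 4.3. The Value of a Group Structure

Let $\mathcal Q^N_K$ be the set of profiles in $\mathcal Q^N$ with at most $K$ distinct components. The groups may be arbitrarily small and arbitrarily close to one another.

**Theorem 4.2.** *Suppose that Assumption 2.1 holds.*

*(i) For every design there is an estimator $\check Q$, not depending on $K$, such that for all $1\le K\le n$,*
$$\sup_{Q^0\in\mathcal Q^N_K}\mathbf E\sum_iT_i\|\check Q_i-Q_i^0\|^2\le C\big(n\log K+K^\alpha L^{1-\alpha}\big).$$

*(ii) For every design with $T_i=T$ for all $i$, and all $1\le K\le n$,*
$$\inf_{\tilde Q}\sup_{Q^0\in\mathcal Q_K^N}\frac1n\sum_i\mathbf E\|\tilde Q_i-Q_i^0\|^2\asymp\min\Big\{T^{-\alpha},\ \frac{\log K}T+\Big(\frac K{nT}\Big)^\alpha\Big\}.$$

The term $(K/nT)^\alpha$ is the cost of estimating $K$ distributions, and $(\log K)/T$ is the cost of not knowing the memberships. The estimator in (i) averages over group structures and never selects one. It also solves only $L$ equilibria, but the average has exponentially many terms.

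### 4.4. Uniformly Valid Pairwise Comparisons

The preceding bounds are averages over bidders. They extend to each bidder when no pair meets much more often than it would by chance.

**Assumption 4.1.** The sets $S_\ell$ are i.i.d. For a constant $\Gamma$ and all $i\ne j$,
$$P\{i\in S_\ell\}\ge\frac1{\Gamma n},\qquad P\{i,j\in S_\ell\}\le\frac\Gamma{n^2}.$$

In this subsection $T=L/n$, and constants may depend on $\Gamma$. If $n$ is much larger than $T$, most pairs never meet. A bidder who never appears keeps her starting value.

Fix a nonzero $C^1$ function $w$ with compact support in $(0,1)$, and define the type of bidder $i$ as $q_i=\int_0^1wQ_i^0\,dt$. When $w$ is a probability density, $q_i$ is a trimmed mean. Using the equilibrium from the Solve Step of auction $\ell$, put $\chi=w(G_i)g_i/W_i'$ on $(0,\bar b)$ and $\chi=0$ elsewhere. Let
$$\begin{aligned}Y_{i\ell}={}&\int_0^1wQ_i\,dt-\chi(M_i)\big(\varphi_i(M_i)-M_i\big)+\int_{M_i}^\infty\chi\,db\\&+\int_0^1w(t)Q_i'(t)\big(t-1\{G_i(B_i)\le t\}\big)\,dt,\end{aligned}$$
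where the second term is zero if $M_i\ge\bar b$. This statistic also uses the bidder's own bid. Let $\hat q_i$ and $\hat\sigma_i^2$ be the sample mean and variance of $\{Y_{i\ell}:\ell\ni i\}$.

**Theorem 4.3.** *Suppose that Assumptions 2.1 and 4.1 hold. Then $\max_i\mathbf E\|\hat Q_i-Q_i^0\|^2\le CT^{-\alpha}$. Moreover, as $T\to\infty$,*
$$\sqrt{T_i}\,(\hat q_i-q_i)/\hat\sigma_i\to_dN(0,1),$$
*uniformly over $n$, $i\in N$, $Q^0\in\mathcal Q^N$ and the distributions of $S_\ell$ satisfying Assumption 4.1.*

Bonferroni's inequality now gives a uniformly valid interval of length $O_P(T^{-1/2})$ for $q_i-q_j$, for any given pair of bidders.

## 5. Conclusion

In the model studied here, bidder-specific distributions can be estimated at the optimal rate without repeated bidder sets, repeated pairs or a group structure. Grouping improves precision by the amount given in Theorem 4.2, but it is not needed to aggregate across auctions.

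The results assume a known common support and exogenous participation, and they exclude covariates and unobserved auction heterogeneity. We treat equilibrium computation as exact. We have shown that suitable tuning constants exist, but have not calibrated them for finite samples. Finally, Theorem 4.3 obtains uniformity by avoiding classification, so it makes no claim about the two-step estimator of KST.

## 6. Appendix: Mathematical Proofs

**Lemma 6.1.** *Uniformly over $Q\in\mathcal A^S$ and $i\in S$:*

*(i) $\bar b\ge c$, and $\varphi_i/b$, $G_i/b$, $ba_i$ and $g_i$ lie in $[c,C]$ on $(0,\bar b]$;*

*(ii) $\varphi_i(b)/b\to m/(m-1)$ as $b\to0$.*

**Proof:** (i) By (2.2), $(\log(G_i/G_j))'=a_j-a_i$. Wherever $G_i/G_j>\bar\kappa^2$, we have $\varphi_i>\varphi_j$, so the ratio is increasing. It would then remain above $\bar\kappa^2$ up to $\bar b$, where it equals one. Hence $G_i\asymp G_j\asymp\varphi_i$.

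Put $v=\varphi_i(b)$ and $\tilde W_i=W_i\circ\varphi_i^{-1}$, so that $\tilde W_i(v)\asymp v^{m-1}$. Equation (2.2) says $d(bW_i)=\varphi_i\,dW_i$. Integration by parts gives
$$1-\frac bv=\int_0^1\frac{\tilde W_i(uv)}{\tilde W_i(v)}\,du.\tag{6.1}$$
The integrand is at most one and lies between $cu^{m-1}$ and $Cu^{m-1}$. Thus $c\le b/v\le1-c$. This proves (i) except for the bounds on $g_i$.

Let $p_i=bg_i/G_i\ge0$, $\bar p=\sum_jp_j$ and $y_i=ba_i=\bar p-p_i$. Then $\sum_jy_j=(m-1)\bar p$, so $\bar p\asymp1$ and $p_i\le C$. Let $\epsilon_i=G_iQ_i'(G_i)/Q_i(G_i)\asymp1$, and let a dot denote $b\,d/db$. Since $\varphi_i/b=1+1/y_i$ and $\dot\varphi_i/\varphi_i=\epsilon_ip_i$,
$$\dot y_i=y_i(y_i+1)(1-\epsilon_ip_i).$$
Using $c\le y_j\le\bar p$, we obtain
$$\dot p_i=\frac1{m-1}\sum_j\dot y_j-\dot y_i\le\bar p(\bar p+1)-c\bar p-y_i(y_i+1)+Cp_i\le C_1p_i-c_1.$$
If $p_i(b)<c_1/C_1$, then $p_i$ decreases from $b$ onward. In that case $p_i(b)\ge p_i(\bar b)=y_i(\bar b)/(m-1)\ge c$. Hence $p_i\asymp1$, and so $g_i\asymp1$.

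(ii) Given $\eta>0$, choose $b_\eta$, uniformly in $Q$, so that $|\epsilon_j-1|\le\eta$ on $(0,b_\eta]$ for all $j$. The function $d=\log(\varphi_i/\varphi_j)$ is bounded. Where $d\ge0$ and $b\le b_\eta$,
$$\dot d=\epsilon_ip_i-\epsilon_jp_j\ge y_j-y_i-C\eta\ge cd-C\eta.$$
Integrating from $b$ to $b_\eta$ gives $d(b)\le C\eta+C(b/b_\eta)^c$. Interchanging $i$ and $j$ shows that $\varphi_i/\varphi_j\to1$ uniformly. Thus $\tilde W_i(v)=(1+o(1))\,v^{m-1}/\prod_{j\ne i}Q_j'(0)$, and (6.1) tends to $1/m$. ∎

**Proof of Lemma 3.1:** Let $Z=\prod_jz_j$ and $Z_i=Z/z_i=W_i^0/W_i$. Then
$$\Psi=1-\sum_iZ_i+(m-1)Z.$$
Indeed, for $z\in[0,1]^m$ both sides are the probability that at least two of $m$ independent events with probabilities $1-z_i$ occur, and both sides are polynomials in $z$. Since $\sum_iz_iZ_i'=(m-1)Z'$, it follows that $\Psi'=-\sum_i(1-z_i)Z_i'$. By (2.2),
$$Z_i'=Z_i(a_i^0-a_i)=Z_i\,a_ia_i^0(\varphi_i-\varphi_i^0).$$
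Substituting $1-z_i=(G_i-G_i^0)/G_i$ and $dW_i^0=a_i^0W_i^0\,db$ gives (3.2). ∎

**Proof of Theorem 3.1:** Put $e_i=G_i-G_i^0$, $\Delta_i=\varphi_i-\varphi_i^0$ and $\delta=|\bar b-\bar b^0|$. Let $d\nu_i=\omega_i\,dW_i^0$ on $(0,b^*]$. By the mean value theorem,
$$\Delta_i=D_i(G_i)+s_ie_i,\tag{6.2}$$
where $s_i\in[1/\bar\kappa,\bar\kappa]$ is the slope of $Q_i^0$ at a point between $G_i$ and $G_i^0$. Write $x_i=1-z_i$, and let $|x|$ be the Euclidean norm. Then
$$\sum_is_ie_i^2\,d\nu_i=\rho V\,db,\qquad V:=\sum_is_iG_ia_ia_i^0Z_i\,x_i^2.$$

*Step 1: the lower endpoint.* We show that $b_1$ can be chosen so that, for all $Q$ and $Q^0$,
$$\int_0^{b_1}\rho'\Psi\,db\le\frac78\int_0^{b^*}\rho V\,db.\tag{6.3}$$
Constants in this step do not depend on $b_1$. By Lemma 6.1(i), $z_i\asymp1$, $|\Psi|\le C$ and $V\ge c|x|^2/b$. By Lemma 6.1(ii), uniformly as $b\to0$,
$$z_i(b)\to z_i(0):=\frac{Q_i'(0)}{(Q_i^0)'(0)},\qquad b\,s_iG_ia_ia_i^0z_i\to m(m-1).$$
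From (3.1), $\Psi\le\big(\frac{m-1}2+C|x|\big)|x|^2$. Also $(m+1)\frac{m-1}2\le\frac34m(m-1)$. We can therefore fix a small $\eta>0$, and then a constant $b_0<b^*$, such that for $b\le b_0$,
$$|x(b)-x(0)|\le\eta,\qquad\text{and}\qquad |x(b)|\le3\eta\ \Rightarrow\ \frac{m+1}b\,\Psi(b)\le\frac78V(b).$$

Take $b_1<b_0$. If $|x(0)|\le2\eta$, then (6.3) follows because $\rho'=(m+1)\rho/b$ on $(0,b_1)$. If $|x(0)|>2\eta$, then $|x|\ge\eta$ on $(0,b_0]$. The left side of (6.3) is then at most $C$, while the right side is at least $c\eta^2\log(b_0/b_1)$. A sufficiently small $b_1$ covers both cases.

We fix this $b_1$. By Lemma 6.1(i), $\omega_i\asymp1$ and $d\nu_i/db\asymp b^{m-2}$.

*Step 2: the win-loss residual.* At $b^*$, either all $G_i$ or all $G_i^0$ equal one. The bid densities are bounded below, so the $x_i(b^*)$ have a common sign and $|x_i(b^*)|\ge c\delta$. By (3.1), $\Psi(b^*)\ge c\delta^2$.

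Multiply (3.2) by $\rho$ and integrate by parts over $(0,b^*]$, noting that $\rho\Psi$ vanishes at zero. By (6.2) and (6.3),
$$-\sum_i\int D_i(G_i)\,e_i\,d\nu_i=\int\rho V\,db-\int\rho'\Psi\,db+\Psi(b^*)\ge c\,\mathcal E^2,\tag{6.4}$$
where $\mathcal E^2=\sum_i\int e_i^2\,d\nu_i+\delta^2$. The substitution $t=G_i(b)$ gives $\int\psi(G_i)^2d\nu_i\le C\|\psi\|^2$. Hence (6.4) and the Cauchy–Schwarz inequality yield
$$\mathcal E\le C\mathcal D.\tag{6.5}$$

*Step 3: the moments.* The variable $M_i$ has CDF $W_i^0$ and is independent of $B_i$. Also $W_i^0\,db=(\varphi_i^0-b)\,dW_i^0$ below $\bar b^0$, and $W_i^0=1$ above it. Therefore
$$\mathbf E\,U_i[\psi]=\int\psi(G_i)(\Delta_i-\lambda e_i)\,d\nu_i-\int_{b^*}^{\bar b}\omega_i\,\psi(G_i)\,db.\tag{6.6}$$
Since $D_i(1)=0$, we have $|D_i(G_i)|\le C\delta\|D_i'\|_\infty\le C\delta$ on $[b^*,\bar b]$. Take $\psi=D_i$ and use (6.2), (6.4) and $s_iD_ie_i\ge-D_i^2/2-Ce_i^2$. This gives
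$$\sum_i\mathbf E\,U_i[D_i]\ge\frac12\sum_i\int D_i(G_i)^2d\nu_i+(c\lambda-C)\,\mathcal E^2.$$
Choose $\lambda$ so that $c\lambda-C\ge1$. Since $\|D_i\|^2\le C\int D_i(G_i)^2d\nu_i+C\delta^2$, (3.4) follows.

The first bound in (3.5) follows from (6.2), (6.5) and (6.6), and the third from $\omega_i\le C$. For the second, apply Cauchy–Schwarz to the integral in (3.3) and use $W_i^0(b)\le Cb^{m-1}$:
$$\mathbf E\,U_i[\psi]^2\le C\int\psi(G_i)^2d\nu_i+C\int_0^{\bar b}\psi(G_i)^2W_i^0\,db\le C\|\psi\|^2.\qquad∎$$

**Proof of the upper bounds in Theorem 4.1:** Let $D_{i\ell}$ be the error of $i$'s current quantile function just before auction $\ell$, and let $\mathcal D_\ell^2=\sum_{i\in S_\ell}\|D_{i\ell}\|^2$. These depend only on earlier auctions, so Theorem 3.1 applies conditionally on the past. At most one halving of $\Lambda$ occurs in $(k/2,k]$, so $\gamma k/4\le\Lambda_k\le\gamma k$.

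Fix $i$, and let $\ell(k)$ be her $k$-th auction. Put $Q_k^*=I_{J_k}Q_i^0$, so that $\|Q_k^*-Q_i^0\|_\infty^2\le Ck^{-\alpha}$. Let $u_k\in\mathcal P_{J_k}$ represent $U_{i\ell(k)}$ on $\mathcal P_{J_k}$ in the inner product of $\|\cdot\|$. Applying (3.5) to an orthonormal basis gives $\mathbf E\|u_k\|^2\le CJ_k$. Hence $\mathbf E\|u_k\|^2/\Lambda_k\le Ck^{-\alpha}$.

The spaces $\mathcal P_{J_k}$ are nested. Thus $Q_i^{k+1}$ is the projection of $Q_i^k-u_k/\Lambda_k$ on a closed convex set containing $Q_k^*$, and
$$2U_{i\ell(k)}[Q_i^k-Q_k^*]\le\Lambda_k\|Q_i^k-Q_k^*\|^2-\Lambda_k\|Q_i^{k+1}-Q_k^*\|^2+\|u_k\|^2/\Lambda_k.$$
For $k\ge2$, the definition of $\Lambda_k$ gives
$$(\Lambda_k-\gamma)\|Q_i^k-Q_k^*\|^2\le\Lambda_{k-1}\|Q_i^k-Q_{k-1}^*\|^2+\Lambda_{k-1}\|Q_k^*-Q_{k-1}^*\|^2.$$
The last term vanishes unless $J_k$ doubles, in which case it is at most $Ck^{1-\alpha}$. These bounds form a geometric series. Summing over $k\le T_i$ and telescoping,
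$$\mathbf E\sum_kU_{i\ell(k)}[Q_i^k-Q_k^*]\le\gamma\,\mathbf E\sum_{\ell\ni i}\|D_{i\ell}\|^2+CT_i^{1-\alpha}.$$
By (3.5), the conditional mean of $U_{i\ell(k)}[Q_k^*-Q_i^0]$ is at most $\mu\mathcal D_{\ell(k)}^2/(4m)+Ck^{-\alpha}$. Therefore
$$\mathbf E\sum_{\ell\ni i}U_{i\ell}[D_{i\ell}]\le\frac\mu4\,\mathbf E\sum_{\ell\ni i}\Big(\|D_{i\ell}\|^2+\frac{\mathcal D_\ell^2}m\Big)+CT_i^{1-\alpha}.\tag{6.7}$$
Sum over $i$ and apply (3.4) in each auction. We obtain
$$\mathbf E\sum_\ell\mathcal D_\ell^2\le C\sum_iT_i^{1-\alpha}.\tag{6.8}$$
Convexity gives $T_i\|\hat Q_i-Q_i^0\|^2\le\sum_{\ell\ni i}\|D_{i\ell}\|^2$, which proves (4.1).

For (4.2), note that $\|p'\|\le CJ\|p\|$ for $p\in\mathcal P_J$, with derivatives taken within cells. On the first cell this follows by rescaling and the equivalence of norms on polynomials. The same argument applies on every other cell, because the weight varies there by a bounded factor. With $J=J_{T_i}$ and $\hat D=\hat Q_i-Q_i^0$, (2.1) then gives
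$$\|\hat D'\|^2\le CJ^2\|\hat D\|^2+CJ^{-2R}.$$
At $v=\hat Q_i(t)\asymp t$, we have $|\hat f_i(v)-f_i^0(v)|\le C|\hat D'(t)|+C|\hat D(t)|$. Hence
$$T_i^{2\alpha-1}\|\hat f_i-f_i^0\|^2\le CT_i\|\hat D\|^2+CT_i^{1-\alpha},$$
and (4.2) follows from (4.1). ∎

The lower bound requires care because the support of the bids depends on the distributions, and a shift in the support enters the squared Hellinger distance linearly. Fix a nonzero $C^\infty$ function $\zeta$, supported in $(0,1)$, with $\int t^r\zeta(t)\,dt=0$ for $r=0,\dots,R$.

**Lemma 6.2.** *There is $\varepsilon_0>0$ with the following property. Suppose that $Q,Q^0\in\mathcal Q^S$ differ only for bidder $i$, and that*
$$D_i(t)=\varepsilon h^{R+1}\zeta\big((t-t_0)/h\big),\qquad[t_0,t_0+h]\subset[1/4,1/2],\quad|\varepsilon|\le\varepsilon_0.$$
*Then the squared Hellinger distance between the two laws of the bid vector is at most $C|\varepsilon|h^{2R+3}$.*

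**Proof:** Let $[b_-,b_+]=G_i^{-1}[t_0,t_0+h]$. This interval has length $O(h)$ and lies in $[c,\bar b-c]$. By (6.5), $\delta\le C|\varepsilon|$, so $b^*-b_+\ge c$ when $\varepsilon_0$ is small.

Let $\xi_j=\log(G_j/G_j^0)$ and $\mathsf A=\mathbf 1\mathbf 1^\top-\mathrm{Id}$, which is invertible. By (2.2) and (6.2),
$$\mathsf A\xi'=-\mathsf B\xi-F.\tag{6.9}$$
Here the only nonzero component of $F$ is $F_i=a_ia_i^0D_i(G_i)$, and $\mathsf B$ is diagonal with
$$\mathsf B_{jj}=a_ja_j^0\int_0^1(Q_j^0\circ\exp)'(\log G_j^0+u\xi_j)\,du\asymp1/b.$$
Repeated differentiation of (2.2) bounds $G_j$ and $G_j^0$ in $C^{R+2}[b_-,b^*]$. On this interval, therefore, $a_j$, $a_j^0$ and $g_j$ are bounded in $C^{R+1}$, and $\mathsf B$ is bounded in $C^R$. A fundamental matrix of (6.9), normalized at $b_-$, is bounded in $C^{R+1}$, as is its inverse.

Let $\xi^\circ$ solve (6.9) on $[b_-,b_+]$ with $\xi^\circ(b_-)=0$, and set it to zero elsewhere. Then $|\xi^\circ|\le C|\varepsilon|h^{R+2}$. Variation of constants and the substitution $t=G_i(b)$ express $\xi^\circ(b_+)$ as the integral of $D_i(t)$ against a function bounded in $C^{R+1}$. Taylor's theorem and the vanishing moments of $\zeta$ give
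$$\sigma:=|\xi^\circ(b_+)|\le C|\varepsilon|h^{2R+3}.$$

The remainder $\bar\xi=\xi-\xi^\circ$ solves the homogeneous equation, except for a jump of size $\sigma$ at $b_+$. Away from the jump,
$$(\bar\xi^\top\mathsf A\bar\xi)'=-2\bar\xi^\top\mathsf B\bar\xi\le-c|\bar\xi|^2.$$
The quadratic form tends to zero at $b=0$, because $z_j(0)=1$ for every $j$. At $b^*$ it equals $\sum_{j\ne k}\xi_j\xi_k\ge c\delta^2$, as in Step 2 of the proof of Theorem 3.1. Writing $\bar\xi_+$ for the right limit at $b_+$, we obtain
$$\delta^2+\int_0^{b^*}|\bar\xi|^2db\le C\sigma(\sigma+|\bar\xi_+|).$$
Gronwall's inequality on $[b_+,b^*]$, which has length at least $c$, gives $|\bar\xi_+|^2\le C\int|\bar\xi|^2db$. Hence $\delta^2+\int|\bar\xi|^2db\le C\sigma^2$.

Finally, $g_j-g_j^0=G_j\xi_j'+(e^{\xi_j}-1)g_j^0$, so (6.9) gives $|g_j-g_j^0|\le C(|\xi|+|F|)$. Thus
$$\int_0^{b^*}(g_j-g_j^0)^2db\le C\varepsilon^2h^{2R+3}.$$
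Both densities are bounded below on $(0,b^*]$ and have mass at most $C\delta\le C\sigma$ beyond it. This proves the bound for each bid. The squared Hellinger distance is subadditive over independent bids. ∎

**Proof of the lower bounds in Theorem 4.1:** For bidder $i$, divide $[1/4,1/2]$ into $\lceil T_i^{1-\alpha}\rceil$ cells of width $h_i$, with left endpoints $t_{ik}$. For $\beta_{ik}\in\{0,1\}$, let
$$Q_i^\beta(t)=t+\varepsilon h_i^{R+1}\sum_k\beta_{ik}\,\zeta\big((t-t_{ik})/h_i\big).\tag{6.10}$$
These functions belong to $\mathcal Q$ for a small constant $\varepsilon>0$. Changing one $\beta_{ik}$ affects only $T_i$ auctions. By Lemma 6.2, the squared Hellinger distance between the resulting laws of the whole sample is at most $C\varepsilon T_ih_i^{2R+3}\le C\varepsilon$. We choose $\varepsilon$ to make this at most one.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, under this bound, every estimator of $\beta$ has worst-case expected Hamming error at least a fixed fraction of the number of coordinates.

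Each $Q_i^\beta$ maps each cell onto itself. On cell $k$, both the quantile function and the density therefore depend only on $\beta_{ik}$. The squared distance on that cell between the two candidates is of order $h_i^{2R+3}\asymp T_i^{-1}$ for the quantile function, and $h_i^{2R+1}\asymp T_i^{1-2\alpha}$ for the density. Given any estimator, choose the nearer candidate on each cell. Every wrong choice contributes at least $c$ to the corresponding loss. Since there are at least $\sum_iT_i^{1-\alpha}$ coordinates, both lower bounds follow. ∎

**Proof of Theorem 4.2:** (i) For each $K\le n$, take a sup-norm net of $\mathcal Q$, contained in $\mathcal Q$, with radius $r_K=(K/L)^{\alpha/2}$. By the entropy bound for $C^{R+1}$ balls (van der Vaart and Wellner, 1996, Theorem 2.7.1), its log cardinality can be taken to be at most $Cr_K^{-1/(R+1)}=C(L/K)^{1-\alpha}$.

A candidate $\theta$ consists of a number $K$, a list of $K$ points of the corresponding net, and an assignment of bidders to these points. Let $Q^\theta$ be its profile. Let $\pi_1$ give $K$ a probability proportional to $2^{-K}$ and be uniform given $K$. Since $K\le n\le mL$,
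$$\log\frac1{\pi_1(\theta)}\le n\log K+CK^\alpha L^{1-\alpha}.$$

In auction $\ell$, use the trial profile $\bar Q_\ell=\sum_\theta\pi_\ell(\theta)Q^\theta\in\mathcal Q^N$, and set
$$X_\ell(\theta)=\sum_{i\in S_\ell}U_{i\ell}[\bar Q_{i\ell}-Q_i^\theta],\qquad\pi_{\ell+1}(\theta)=\pi_\ell(\theta)\big(1+\eta X_\ell(\theta)\big).$$
By (3.5), $|\eta X_\ell|\le1/2$ for a small constant $\eta$. Linearity gives $\sum_\theta\pi_\ell(\theta)X_\ell(\theta)=0$, so each $\pi_\ell$ is a probability. From $\pi_{L+1}(\theta)\le1$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sum_\ell\big(X_\ell(\theta)-\eta X_\ell(\theta)^2\big)\le\frac1\eta\log\frac1{\pi_1(\theta)}.$$

If $Q^0\in\mathcal Q_K^N$, choose a candidate $\theta$ with this $K$ whose components are all within $r_K$ of the truth. Define $\mathcal D_\ell$ from the errors of $\bar Q_\ell$. By Theorem 3.1, the conditional mean of $X_\ell(\theta)$ is at least $\mu\mathcal D_\ell^2-Cr_K\mathcal D_\ell$. Its conditional second moment is at most $C(\mathcal D_\ell^2+r_K^2)$. For small $\eta$, it follows that
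$$\mathbf E\sum_\ell\mathcal D_\ell^2\le C\Big(Lr_K^2+\log\frac1{\pi_1(\theta)}\Big).$$
Since $Lr_K^2=K^\alpha L^{1-\alpha}$, the estimator $\check Q_i=T_i^{-1}\sum_{\ell\ni i}\bar Q_{i\ell}$ satisfies (i) by convexity.

(ii) The upper bound follows from (i), Theorem 4.1 and $nT=mL$. For the lower bound we use two versions of (6.10).

First, let each bidder's coordinates vary only on the first $\min\{\lceil T^{1-\alpha}\rceil,\lfloor\log_2K\rfloor\}$ cells, and set the rest to zero. There are then at most $K$ distinct distributions. The preceding proof bounds the risk below by $c\min\{T^{-\alpha},(\log K)/T\}$.

Second, fix $K$ groups with sizes between $n/(2K)$ and $2n/K$. Let the members of a group share their coordinates, and use $\lceil(nT/K)^{1-\alpha}\rceil$ cells. Changing one coordinate affects at most $2nT/K$ auctions and at most $m$ bidders in each. By Lemma 6.2 and the triangle inequality, the squared Hellinger distance is at most $C\varepsilon$. Each wrong coordinate contributes at least $c$ to $\sum_iT\|\tilde Q_i-Q_i^0\|^2$. Assouad's lemma then bounds the risk below by $c(K/nT)^\alpha$. The two bounds together give (ii). ∎

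**Proof of Theorem 4.3:** *Step 1: one bidder's error.* By (6.5) and (6.6),
$$|\mathbf E\,U_j[D_j]|\le C\|D_j\|\mathcal D+C\mathcal D^2\|D_j'\|_\infty.$$
Since $\mathcal A$ is compact in $C^1$, for each $\eta>0$ there is $C_\eta$ with $\|D_j'\|_\infty\le\eta+C_\eta\|D_j\|^2$. As $\mathcal D$ is bounded, we get $|\mathbf E\,U_j[D_j]|\le\mu\mathcal D^2/(4m)+C\|D_j\|^2$. Together with (3.4), this gives
$$\mathbf E\,U_i[D_i]\ge\frac{3\mu}4\mathcal D^2-C\sum_{j\ne i}\|D_j\|^2.$$
The bounds (6.7) and (6.8) hold conditionally on the design. Inserting the last display in (6.7),
$$\mathbf E\sum_{\ell\ni i}\mathcal D_\ell^2\le C\,\mathbf E\,T_i^{1-\alpha}+C\sum_\ell\sum_{j\ne i}P\{i,j\in S_\ell\}\,\mathbf E\|D_{j\ell}\|^2,$$
where we used that $D_{j\ell}$ is independent of $S_\ell$. Assumption 4.1 gives $\mathbf E\,T_j\asymp T$ and $P\{i,j\in S_\ell\}\le\Gamma^2P\{j\in S_\ell\}/n$. The double sum is therefore at most $(\Gamma^2/n)\,\mathbf E\sum_\ell\mathcal D_\ell^2$. By (6.8) and Jensen's inequality,
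$$\mathbf E\sum_{\ell\ni i}\mathcal D_\ell^2\le CT^{1-\alpha}.\tag{6.11}$$
The first claim follows by convexity, since errors are bounded and $P\{T_i<T/(2\Gamma)\}\le e^{-cT}$.

*Step 2: the bias.* From here on constants may depend on $w$. We claim that the conditional bias of $Y_{i\ell}$ is $O(\mathcal D_\ell^2)$. Since $Y_{i\ell}$ is bounded, we may suppose that $\mathcal D=\mathcal D_\ell$ is small. By (6.5), the support of $\chi$ then lies in an interval $[c,b^*]$.

On this interval, (6.2) and (6.5) show that all $e_j$ and $\Delta_j$ are $O(\mathcal D)$ in $L^2$. By (2.2), so are $g_j-g_j^0$ and $(W_j-W_j^0)'$. As in (6.6), the bias equals
$$\int_0^1wD_i\,dt-\int\chi\Delta_i\,dW_i^0+\int w(G_i)Q_i'(G_i)\,e_i\,g_i\,db.$$
Replacing $dW_i^0$ by $dW_i$ changes this by $O(\mathcal D^2)$. Also $\Delta_i=D_i(G_i)+(Q_i^0)'(G_i)e_i+O(e_i^2)$. Up to $O(\mathcal D^2)$, the bias is therefore
$$\int w(G_i)\,e_i\,D_i'(G_i)\,g_i\,db=-\int D_i(G_i)\,\big(w(G_i)e_i\big)'\,db=O(\mathcal D^2).$$

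*Step 3: normality.* Let $Y_{i\ell}^0$ be the same statistic computed at the true profile. Given the design, these variables are independent and bounded, with mean $q_i$. The last term of $Y_{i\ell}^0$ is independent of the others. Up to sign and a constant, it is $\int_u^1w\,(Q_i^0)'dt$ evaluated at a uniform random variable $u$. Since $w$ is continuous and nonzero and $(Q_i^0)'\ge1/\kappa$, the variance of $Y_{i\ell}^0$ is at least $c$. Lyapunov's theorem and the law of large numbers give the uniform normal limit for the studentized mean of the $Y_{i\ell}^0$.

As $\mathcal D\to0$, compactness gives $D_j\to0$ in $C^1$. By (6.5) and the Lipschitz continuity of the bid CDFs, $e_j\to0$ uniformly. By (2.2), $Y_{i\ell}-Y_{i\ell}^0\to0$ uniformly in the bids and the profiles. Thus for each $\eta>0$ there is $C_\eta$ such that $(Y_{i\ell}-Y_{i\ell}^0)^2\le\eta+C_\eta\mathcal D_\ell^2$. By (6.11),
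$$\mathbf E\sum_{\ell\ni i}(Y_{i\ell}-Y_{i\ell}^0)^2=o(T).$$
Hence the two sample variances differ by $o_P(1)$, and the martingale part of $\sum_{\ell\ni i}(Y_{i\ell}-Y_{i\ell}^0)$ is $o_P(\sqrt T)$. By Step 2 and (6.11), the sum of the conditional means is $O_P(T^{1-\alpha})$, which is $o_P(\sqrt T)$ because $1-\alpha\le1/5$. All these bounds are uniform, and the result follows. ∎
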